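# M-ESTIMATION FOR LINEAR REGRESSION WITH INFINITE VARIANCE: GLOBAL MINIMA OF NONCONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Wu found the limit law of *M*-estimates for a smooth convex loss when the regressors have regularly varying tails with index in $(0,2)$. We show that their limit law governs every *global* minimizer for locally Lipschitz losses that need not be convex, under conditions on moments, identification, growth and the mean loss near zero. These conditions hold for the Student likelihood, and for Tukey's biweight with a symmetric, strictly unimodal error density. Uniqueness of the minimizer of the limit process, previously assumed, is proved under a weak condition on the score. The regressors may have different tail indices. For tails of Pareto type and a mean loss comparable to a monotone function, an integral test decides whether the usual rate is exact. When the score is square integrable and the mean loss is locally quadratic, the theory extends to regressors that are neither independent nor regularly varying.

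## 1. Introduction

This paper determines the limit distribution of *M*-estimates in a linear model with heavy tailed regressors when the loss is not convex. The model is

$$Y_i=X_i'\beta+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\beta\in\mathbb R^d$ with $d$ fixed. The errors $Z_i$ are iid with distribution $G$ and independent of the regressors. By an *M-estimate* we mean any measurable $\hat\beta$ at which

$$\sum_{i=1}^n\varrho(Y_i-X_i'\phi) \tag{1.2}$$

is within $o_p(1)$ of its infimum over all $\phi\in\mathbb R^d$. The loss $\varrho$ is fixed, and no scale is estimated.

Davis and Wu [5, Theorems 2.1 and 2.2], following the method of Davis, Knight and Liu [4], showed that the normalized estimate converges in distribution to the minimizer of a process built from a Poisson series. They assume that $\varrho$ is convex, that $\varrho'$ is Hölder continuous, and that the limit process has a unique minimizer. Without convexity the method yields only the existence of a convergent sequence of local minimizers, with no rule for selecting it. This is also the form of the theorem of Andrews, Calder and Davis [1] on the stable likelihood in autoregression.

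For global minimizers, Yohai and Maronna [11] obtained the least squares rate for a monotone score and any design of full rank. Johansen and Nielsen [7] proved boundedness in probability for nonconvex losses, under a condition on the frequency of small regressors. We know of no earlier limit theorem for the global minimizer of a nonconvex loss with regularly varying regressors of infinite variance.

In Section 2 we prove such a theorem (Theorem 2.3), which contains Theorem 2.2 of [5]. Conditions of identification and growth take the place of convexity, and the score may be discontinuous. The minimizer of the limit process is shown to be unique as soon as the score is continuous and nonzero on an interval charged by $G$. If the tail indices differ, the score must also be Lipschitz there.

In Section 3 we take tails of Pareto type and a mean loss comparable to a monotone function near zero. An integral test then decides between a nonzero limit and convergence at a faster rate.

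Section 4 drops independence and regular variation of the regressors, at the cost of a square integrable score and a locally quadratic mean loss. The limit process acquires a Gaussian term. This covers an intercept and additional regressors with finite variance.

The main tool is Proposition A.3 of the Appendix, a lower bound for (1.2) that is uniform over all parameter values and all designs. It uses the independence of errors and regressors, so autoregressions are not covered.

## 2. Regularly varying regressors

Throughout, $\varrho$ is locally Lipschitz, $\psi$ is a Borel version of its derivative, and $Z\sim G$. Put

$$f(z,t)=\varrho(z-t)-\varrho(z),\qquad m(t)=Ef(Z,t),\qquad \bar m(t)=\sup_{|s|\le t}|m(s)|,$$

and let $w_T(z)$ be the Lipschitz constant of $\varrho$ on $[z-T,z+T]$. The symbol $\Rightarrow$ denotes convergence in distribution. The space $C(\mathbb R^d)$ carries the topology of uniform convergence on compact sets.

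In this section and the next, the $X_i$ are iid. For $j\le d$, let $a_{nj}>0$ be nondecreasing and regularly varying in $n$ with index $1/\alpha_j$, where $0<\alpha_j<2$. Set $A_n=\operatorname{diag}(1/a_{nj})$, $x_{ni}=A_nX_i$ and $\alpha^*=\max_j\alpha_j$. We assume that

$$nP(x_{n1}\in\cdot)\to\mu\quad\text{vaguely on }[-\infty,\infty]^d\setminus\{0\}, \tag{2.1}$$

where $\mu$ is carried by $\mathbb R^d$ but not by any hyperplane through the origin. The coordinates of $X_1$ may be dependent. Karamata's theorem, applied to each coordinate, gives

$$\lim_{\delta\to0}\limsup_{n\to\infty}nE\big[|x_{n1}|^p;\ |x_{n1}|<\delta\big]=0\qquad\text{for }p>\alpha^*. \tag{2.2}$$

By [10, Proposition 3.21], the point process $\nu_n$ of the $x_{ni}$ converges in distribution to a Poisson process $\nu$ with intensity $\mu$. With $D=\operatorname{diag}(1/\alpha_j)$, (2.1) implies $\mu(s^DB)=s^{-1}\mu(B)$. Hence $\mu$ is the image of $ds\times\Lambda(d\theta)$ under $(s,\theta)\mapsto s^{-D}\theta$, for a finite measure $\Lambda$ on the unit sphere. The points of $\nu$ can therefore be written as

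$$\xi_k=\Gamma_k^{-D}\theta_k.$$

Here the $\Gamma_k$ are the arrival times of a homogeneous Poisson process, and the $\theta_k$ are iid, independent of the $\Gamma_k$, with law proportional to $\Lambda$. Taking iid errors $Z_k\sim G$ independent of these, define

$$W_n(u)=\sum_{i=1}^nf(Z_i,x_{ni}'u),\qquad W(u)=\sum_{k=1}^\infty f(Z_k,\xi_k'u).$$

Then $\hat u_n=A_n^{-1}(\hat\beta-\beta)$ minimizes $W_n$ up to $o_p(1)$. For $d=1$, $W$ is the process of [5].

We shall need one property of the points. Fix a Borel set $J_0$ with $G(J_0)>0$. Almost surely, for every $h\ne0$ there are a number $c\neq0$ and a subsequence of indices $k$ with $Z_k\in J_0$ along which

$$\Gamma_k^{a}\,h'\xi_k\to c,\qquad \Gamma_k^{a}\,h'D\xi_k\to ac,\qquad\text{where }a=\min\{1/\alpha_j:h_j\ne0\}. \tag{2.3}$$

To see this, let $h^*$ retain only the coordinates of $h$ with $1/\alpha_j=a$. Since $\mu$ is not carried by a hyperplane, $c=\theta'h^*\ne0$ for some $\theta$ in the support of $\Lambda$. Almost surely every point of this support is a limit point of $\{\theta_k:Z_k\in J_0\}$, and (2.3) follows. In particular, the $\xi_k$ span $\mathbb R^d$.

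The following conditions will be used.

**(L$_p$)** $E\,w_T(Z)^p<\infty$ for every $T>0$.

**(M)** For every $M>0$, $\ \lim_{\delta\to0}\limsup_n nE[\bar m(M|x_{n1}|);\ |x_{n1}|<\delta]=0$.

**(I)** $m(t)>0$ for $t\neq0$.

**(C)** One of the following holds.

- (C1) $\varrho$ is bounded and $\liminf_{|x|\to\infty}\varrho(x)>E\varrho(Z)$. In this case put $g\equiv1$.
- (C2) There is a continuous, nondecreasing, unbounded $g:[0,\infty)\to[1,\infty)$ with $\sup_tg(2t)/g(t)<\infty$ such that

$$\liminf_{|x|\to\infty}\frac{\varrho(x)}{g(|x|)}>0,\qquad E\sup_{|t|\ge1}\frac{f^-(Z,t)}{g(|t|)}<\infty .$$

**(U)** $\psi$ is continuous and has no zero on some open interval $J$ with $G(J)>0$. If the $\alpha_j$ are not all equal, $\psi$ is also Lipschitz on $J$.

Under (L$_1$), $m$ is finite and locally Lipschitz. By (2.2), condition (M) holds if $m(t)=O(|t|^q)$ as $t\to0$ for some $q>\alpha^*$. Condition (C) is modelled on Huber's condition for consistency on a noncompact parameter space [6].

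**THEOREM 2.1.** *Assume (2.1) and (L$_p$) for some $p\in(\alpha^*,2]$. If $p>1$, assume also (M). Then the series $W$ converges in probability in $C(\mathbb R^d)$, and $W_n\Rightarrow W$.*

*Proof.* Fix $M$, and consider finitely many nonrandom vectors with $M|x_i|\le1$. Put $\tau=\sum|x_i|^p$ and $S=\sup_{|u|\le M}|\sum f(Z_i,x_i'u)|$. Then

$$ES^p\le C\tau\quad(p\le1),\qquad ES\le C\tau^{1/p}+\sum\bar m(M|x_i|)\quad(p>1). \tag{2.4}$$

The first bound follows from $|f(z,t)|\le w_1(z)|t|$ for $|t|\le1$. The second is Proposition A.2(a), applied to $f$ with its second argument clipped to $[-1,1]$.

By vague convergence, (2.2) and (M) imply that $\int_{|x|<\delta}|x|^p\,d\mu\to0$ as $\delta\to0$. When $p>1$, the same holds with $\bar m(M|x|)$ in place of $|x|^p$. Applying (2.4) conditionally on the $\xi_k$ shows that the series converges in probability, with a sum independent of the ordering.

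Let $W_n^\delta$ and $W^\delta$ be the sums over the points of norm at least $\delta$. Since $\nu_n\Rightarrow\nu$, $\mu\{|x|=\delta\}=0$ and $f$ is continuous, we have $W_n^\delta\Rightarrow W^\delta$. Also $W^\delta\to W$ in probability. Finally, (2.4) applied conditionally on the regressors gives, for every $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_nP\Big(\sup_{|u|\le M}|W_n(u)-W_n^\delta(u)|>\epsilon\Big)=0 .$$

The result follows from [2, Theorem 3.2]. ∎

The next proof perturbs one random variable and examines the optimal value. A device of this kind is familiar for Gaussian processes (see [8]). Here we perturb the $\Gamma_k$, so $G$ need not have a density.

**THEOREM 2.2.** *Under the assumptions of Theorem 2.1 and (U), $W$ has at most one global minimizer almost surely, and $P(\inf W<0)>0$.*

*Proof.* Fix integers $M$ and $k$, and put

$$V(s)=\min_{|u|\le M}\Big[\sum_{l\ne k}f(Z_l,\xi_l'u)+f(Z_k,u's^{-D}\theta_k)\Big],\qquad s>0.$$

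This function is locally Lipschitz and does not involve $\Gamma_k$. Given all the other variables, $\Gamma_k$ has a density. Hence, almost surely, $V$ is differentiable at $\Gamma_k$ for all $M$ and $k$.

Let $u$ be a global minimizer of $W$ with $|u|\le M$. The bracket evaluated at this $u$ is at least $V(s)$, with equality at $s=\Gamma_k$. If $Z_k-\xi_k'u\in J$, the two derivatives in $s$ must agree, so

$$\Gamma_kV'(\Gamma_k)=\psi(Z_k-\xi_k'u)\,u'D\xi_k .$$

Fix a compact interval $J_0\subset J$ with $G(J_0)>0$. Suppose that $u$ and $v$ are global minimizers and $h=u-v\neq0$. For all large $k$ with $Z_k\in J_0$ we obtain

$$\psi(Z_k-\xi_k'u)\,h'D\xi_k=\big[\psi(Z_k-\xi_k'v)-\psi(Z_k-\xi_k'u)\big]\,v'D\xi_k .$$

Along the subsequence in (2.3), the left side has exact order $\Gamma_k^{-a}$. If the indices are equal, the right side is $o(|\xi_k|)=o(\Gamma_k^{-a})$, by uniform continuity of $\psi$ near $J_0$. Otherwise the Lipschitz condition makes it $O(|h'\xi_k|\,|\xi_k|)=o(\Gamma_k^{-a})$. This contradiction proves uniqueness.

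For the last assertion, choose $u$ and a compact set $B\not\ni0$ with $\mu(B)>0$ on which $x'u$ has the sign that $\psi$ has on $J$. After shrinking $u$, we have $f(z,x'u)\le-c<0$ on $J_0\times B$. The number of pairs $(Z_k,\xi_k)$ in this set is Poisson with positive mean, and is independent of the contribution of the other pairs to $W(u)$. Thus $P(W(u)<0)>0$. ∎

We come to the main result.

**THEOREM 2.3.** *Let the assumptions of Theorem 2.1 hold, together with one of the following:*

*(a) $p>1$, and (I) and (C) hold;*

*(b) $\varrho$ is convex and $\varrho(x)\to\infty$ as $|x|\to\infty$;*

*(c) $\varrho$ is convex and $W$ has a unique minimizer almost surely.*

*Then $W$ attains its infimum almost surely. For every M-estimate, $\{\hat u_n\}$ is tight, and each weak limit of $(W_n,\hat u_n)$ has the form $(W,u^*)$ with $u^*$ a global minimizer of $W$. If the minimizer $\hat u$ of $W$ is almost surely unique, which is the case under (U), then*

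$$\big(a_{n1}(\hat\beta_1-\beta_1),\dots,a_{nd}(\hat\beta_d-\beta_d)\big)'\Rightarrow\hat u .$$

*In case (a), the tightness of $\{\hat u_n\}$ holds even without (M).*

*Proof.* We first prove tightness. Since $W_n(0)=0$, we have $W_n(\hat u_n)\le o_p(1)$. It is therefore enough to find, for each $\epsilon>0$, an $M$ such that

$$P\Big(\inf_{|u|\ge M}W_n(u)\ge1\Big)\ge1-3\epsilon\qquad\text{for large }n. \tag{2.5}$$

In case (a), put

$$N_p(u)=\sum_i\min(1,|x_{ni}'u|^p),\qquad N^*(u)=\#\{i:|x_{ni}'u|\ge1\}.$$

By Proposition A.4(a), $N_p\le K_1(1+N^*)$ on $\mathbb R^d$ outside an event of probability $\epsilon$. Apply Proposition A.3 conditionally on the regressors, with $\eta=c^2/(2K_1)$. Outside a further event of probability $\epsilon$,

$$W_n(u)\ge c^2N^*(u)-\eta N_p(u)-K\ge\tfrac12c^2N^*(u)-K'\qquad\text{for all }u,$$

where $K'$ does not depend on $n$. Proposition A.4(b) now gives (2.5).

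In cases (b) and (c), $W$ is convex, and we claim that $W(u)\to\infty$ as $|u|\to\infty$ almost surely. In case (c), this holds for every convex function with a unique minimizer.

In case (b), $\varrho(x)\ge a|x|-b$ for some $a>0$ and $b$, and the $\xi_k$ span $\mathbb R^d$. So there is a random $a'>0$ such that, for all large $k$, the sum of the first $k$ terms of $W(u)$ is at least $a'|u|-C_k$. The remainder $R_k$ is convex and vanishes at zero, whence

$$R_k(u)\ge-|u|\sup_{|v|\le1}|R_k(v)|\qquad\text{for }|u|\ge1.$$

The supremum tends to zero almost surely along a subsequence, which proves the claim.

Now choose $M$ with $P(\min_{|u|=M}W(u)>1)>1-\epsilon$. By Theorem 2.1 the same holds for $W_n$ with $n$ large, and convexity gives (2.5).

Thus $(W_n,\hat u_n)$ is tight. Let $(W,u^*)$ be a weak limit. The map $(w,x)\mapsto w(x)-w(u)$ is continuous, and $W_n(\hat u_n)\le W_n(u)+o_p(1)$. Hence $W(u^*)\le W(u)$ almost surely for all rational $u$, and so for all $u$. This and Theorem 2.2 give the remaining assertions. ∎

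**Remark 2.1.** In [5], $\psi$ is Hölder of order $\tau_1>\max(\alpha-1,0)$, $E|\psi(Z)|^{\tau_2}<\infty$ for some $\tau_2>\alpha$, and $E\psi(Z)=0$ if $\alpha\ge1$. Then $w_T\le|\psi|+CT^{\tau_1}$. For $\alpha<1$ take $p=\min(\tau_2,1)$. For $\alpha\ge1$ take $p=\min(\tau_2,2)$ and note that $m(t)=O(|t|^{1+\tau_1})$. So Theorems 2.1 and 2.3(c) contain Theorems 2.1 and 2.2 of [5]. In that setting (U) says only that $P(\psi(Z)\ne0)>0$.

**Remark 2.2.** Let $\psi$ be bounded. Suppose either that $\psi$ is Lipschitz, or that $\psi$ has bounded variation and $G$ has a bounded density. Then (L$_2$) holds and $m'$ is Lipschitz, so (I) implies $m(t)=O(t^2)$ and hence (M). Theorem 2.3(a) and condition (U) therefore apply, for all tail indices in $(0,2)$, in the following cases.

(i) $e^{-\varrho}$ is the density of $G$, a Student or Cauchy law. Here $m$ is a Kullback–Leibler divergence, which gives (I). Condition (C2) holds with $g(t)=\log(e+t)$, because $1+z^2\le2(1+(z-t)^2)(1+t^2)$.

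(ii) $\varrho$ is Tukey's biweight, Hampel's loss or $\min(x^2,1)$, and $G$ has a bounded even density that is strictly decreasing on $[0,\infty)$. Here (C1) is clear, and (I) follows from

$$m(t)=\int_0^\infty\big[P(|Z|\le r)-P(|Z-t|\le r)\big]\psi(r)\,dr .$$

**Remark 2.3.** If the coordinates of $X_1$ are independent, then $\mu$ lives on the axes. In that case $W$ is a sum of $d$ independent one-dimensional processes, and the coordinates of $\hat u$ are independent. This corrects the expression for $W^{(2)}$ in [5, Corollary 4.1], where points on different axes share an error term.

## 3. Special case when the tails are of Pareto type

For such tails, condition (M) reduces to an integral test which cannot be weakened.

**THEOREM 3.1.** *Let (2.1) hold with $a_{nj}=n^{1/\alpha}$ for all $j$. Assume (I), (C), (U), and (L$_p$) for some $p\in(\max(1,\alpha),2]$. Suppose that $c\,\omega(|t|)\le m(t)\le C\omega(|t|)$ for $|t|\le1$, with $c>0$ and $\omega$ nondecreasing. If*

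$$\int_0^1\omega(t)\,t^{-1-\alpha}\,dt<\infty, \tag{3.1}$$

*then $n^{1/\alpha}(\hat\beta-\beta)\Rightarrow\hat u$ and $P(\hat u\ne0)>0$. If (3.1) fails, then $n^{1/\alpha}(\hat\beta-\beta)\to0$ in probability.*

*Proof.* Here $nP(|x_{n1}|>t)\le Ct^{-\alpha}$ for all $t>0$. The expectation in (M), multiplied by $n$, is thus at most $C\int_0^\delta t^{-\alpha}\,d\bar m(Mt)$. Under (3.1), integration by parts shows that this is finite and tends to zero with $\delta$. Theorems 2.2 and 2.3 give the first assertion.

Suppose that (3.1) fails. By Theorem 2.3, $\{\hat u_n\}$ is still tight. Both $\max_i|x_{ni}|$ and $\sum_i|x_{ni}|^p$ are bounded in probability. Proposition A.2(a), with $f$ clipped at a high level, therefore gives

$$\sup_{|u|\le M}\Big|W_n(u)-\sum_im(x_{ni}'u)\Big|=O_p(1).$$

It remains to show that $\inf_{\delta\le|u|\le M}\sum_im(x_{ni}'u)\to\infty$ in probability.

Let $B$ be a member of a countable base of the sphere with $\Lambda(B)>0$, and let $r>0$ be rational. The sum of $\omega(r\Gamma_k^{-1/\alpha})$ over all $k$ with $\theta_k\in B$ and $\Gamma_k\ge r^\alpha$ is a Poisson sum with bounded nonnegative terms and infinite mean. It diverges almost surely. For any $u\ne0$ there is such a pair $B,r$ with $|u'\theta|\ge r$ on $B$. Hence, almost surely,

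$$\sum_km(\xi_k'u)=\infty\qquad\text{for all }u\ne0.$$

Take a Skorokhod representation in which $\nu_n\to\nu$ almost surely. If $u_n\to u\neq0$ along a subsequence, then Fatou's lemma gives $\sum_im(x_{ni}'u_n)\to\infty$ along it. Compactness of $\{\delta\le|u|\le M\}$ finishes the proof. ∎

**Remark 3.1.** Let $\varrho(x)=|x|$, and let $G$ be symmetric and nondegenerate with $0$ in its support. Then $m(t)=\int_0^{|t|}P(|Z|\le s)\,ds$. Condition (3.1) becomes $E|Z|^{1-\alpha}<\infty$ for $\alpha>1$, and $E\log^+(1/|Z|)<\infty$ for $\alpha=1$. For $\alpha>1$, [5, Theorem 3.2] requires a negative moment of strictly higher order.

## 4. General regressors and unknown location

The regressors may now form any triangular array, random or not, that is independent of the errors. We assume (L$_2$), (I), (C), and the following condition.

**(R)** $\psi$ is continuous at $G$-almost every point, and $m(t)=\gamma t^2/2+o(t^2)$ as $t\to0$, with $\gamma>0$.

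Dominated convergence gives $E\psi(Z)=-m'(0)=0$. Put $\sigma^2=E\psi^2(Z)$.

Let $A_n$ be invertible matrices, possibly depending on the regressors. Set

$$x_{ni}=A_nX_i,\qquad \hat u_n=(A_n')^{-1}(\hat\beta-\beta),\qquad Q_n=\sum_ix_{ni}x_{ni}',$$

and define $W_n$ and $\nu_n$ as before. Suppose that

$$(\nu_n,Q_n)\Rightarrow(\nu,Q), \tag{4.1}$$

where $\nu$ is a point process with finitely or infinitely many points $\xi_k$. By Fatou's lemma, $\Sigma=Q-\sum\xi_k\xi_k'$ is nonnegative definite. With a standard normal vector $\mathbf N$ and iid errors $Z_k$, independent of each other and of $(\nu,Q)$, put

$$\widetilde W(u)=\sum_kf(Z_k,\xi_k'u)-\sigma u'\Sigma^{1/2}\mathbf N+\tfrac12\gamma\,u'\Sigma u. \tag{4.2}$$

The series converges by (2.4) with $p=2$.

**THEOREM 4.1.** *Assume (L$_2$), (I), (C), (R) and (4.1). Suppose that, almost surely, every $u\neq0$ with $\Sigma u=0$ satisfies $\xi_k'u\ne0$ for infinitely many $k$ in case (C1), or for at least one $k$ in case (C2). Then $W_n\Rightarrow\widetilde W$, and $\{\hat u_n\}$ is tight. Each weak limit of $(W_n,\hat u_n)$ has the form $(\widetilde W,u^*)$ with $u^*$ a global minimizer of $\widetilde W$. In particular, $\hat u_n$ converges in distribution if this minimizer is almost surely unique.*

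*Proof.* The conditional law of $W_n$ given the regressors depends only on $\nu_n$. By Skorokhod's representation and dominated convergence, it suffices to prove $W_n\Rightarrow\widetilde W$ and (2.5) for nonrandom arrays with $(\nu_n,Q_n)\to(\nu,Q)$.

Pad both sequences of points with zeros. Vague convergence allows a labelling, and a choice of $k_n\to\infty$ slowly enough, for which

$$\sum_{k\le k_n}|x_{nk}-\xi_k|\to0,\qquad\delta_n=\max_{i>k_n}|x_{ni}|\to0,\qquad\sum_{i>k_n}x_{ni}x_{ni}'\to\Sigma .$$

By (L$_2$), the first $k_n$ terms of $W_n$ converge in probability in $C(\mathbb R^d)$ to the series in (4.2). The other terms are independent of them. With $r(z,t)=f(z,t)+t\psi(z)$, their sum is

$$-u'\sum_{i>k_n}\psi(Z_i)x_{ni}+\sum_{i>k_n}m(x_{ni}'u)+\sum_{i>k_n}\big[r(Z_i,x_{ni}'u)-Er(Z_i,x_{ni}'u)\big].$$

By the Lindeberg theorem, the first sum converges in distribution to $\sigma\Sigma^{1/2}\mathbf N$. By (R), the second tends to $\gamma u'\Sigma u/2$ uniformly on $|u|\le M$.

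For the third sum, consider the Lipschitz constant of $r(Z,\cdot)$ on $[-M\delta_n,M\delta_n]$. It tends to zero almost surely by (R), and is at most $2w_1(Z)$ for large $n$. It therefore tends to zero in $L^2$, and Proposition A.2(a) shows that the third sum is uniformly negligible. Hence $W_n\Rightarrow\widetilde W$.

Next, put $\ell_0(t)=\min(t^2,1)g(|t|)$. By (I), (R) and the first assertion of Proposition A.3, $\min\{m(t),g(|t|)\}\ge c_1\ell_0(t)$ for some $c_1>0$. The same proposition, with $p=2$ and $\eta$ small, then gives constants $c_2>0$ and $K$ such that, with probability at least $1-\epsilon$,

$$W_n(u)\ge c_2\sum_i\ell_0(x_{ni}'u)-K\qquad\text{for all }u .$$

For (2.5), it remains to show that $\sum_i\ell_0(x_{ni}'u_n)\to\infty$ whenever $|u_n|\to\infty$ along a subsequence. We may assume that $e_n=u_n/|u_n|\to e$.

If $\Sigma e\neq0$, fix $s>0$. Since $\ell_0$ is nondecreasing in $|t|$, the sum is eventually at least

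$$s^2\sum_{i>k_n}(x_{ni}'e_n)^2\to s^2e'\Sigma e,$$

and $s$ is arbitrary. If $\Sigma e=0$, each $k$ with $\xi_k'e\ne0$ contributes a term tending to $1$ in case (C1) and to $\infty$ in case (C2). The hypothesis on the $\xi_k$ again gives divergence.

The proof ends as that of Theorem 2.3. ∎

For unbounded losses no convergence assumption on the design is needed. The first assertion below extends the rate in [11] to scores that are not monotone.

**COROLLARY 4.1.** *Assume (L$_2$), (I), (C2) and (R). Let the regressors be arbitrary, subject only to $\sum_iX_iX_i'$ being invertible. Then $(\sum_iX_iX_i')^{1/2}(\hat\beta-\beta)$ is tight. Each of its weak limits is the law of a global minimizer of a process (4.2) with $\sum_k\xi_k\xi_k'+\Sigma=I$.*

*Proof.* Take $A_n=(\sum X_iX_i')^{-1/2}$, so that $Q_n=I$. The point measures with $\sum|x|^2\le d$ form a vaguely compact set. Every subsequence therefore has a further subsequence satisfying (4.1) with $Q=I$, and Theorem 4.1 applies along it. ∎

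**Remark 4.1.** Corollary 4.1 fails for bounded losses. Take the biweight, scaled so that $\varrho(0)=0$ and $\varrho(x)=1$ for $|x|\ge1$. Take normal errors and the design $(n,1,1,0,\dots,0)$. With a fixed positive probability, $Z_2$ and $Z_3$ are so close to $5$ that $\varrho(Z_2-5)+\varrho(Z_3-5)<1/2$. On that event every minimizer of (1.2) has $|\hat\beta-\beta|>3$.

**Unknown location.** Consider the model $Y_i=U_i'\beta_0+X_i'\beta+Z_i$ with iid pairs $(U_i,X_i)$. Suppose that $X_i$ satisfies (2.1) and that $\Sigma_0=EU_1U_1'$ is finite and nonsingular. The choice $U_i=1$ gives an intercept. No independence between $U_i$ and $X_i$ is assumed.

**COROLLARY 4.2.** *Under (L$_2$), (I), (C), (R) and (U), with $A_n$ and $\hat u$ as in Section 2,*

$$\big(n^{1/2}(\hat\beta_0-\beta_0),\ A_n^{-1}(\hat\beta-\beta)\big)\Rightarrow\big(\sigma\gamma^{-1}\Sigma_0^{-1/2}\mathbf N,\ \hat u\big),$$

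*where $\mathbf N$ and $\hat u$ are independent.*

*Proof.* Normalize the regressors as $(n^{-1/2}U_i,A_nX_i)$. Since $\max_i|U_i|=o_p(n^{1/2})$, the limit points are $(0,\xi_k)$. By (2.2), $\sum A_nX_iX_i'A_n\Rightarrow\sum\xi_k\xi_k'$ jointly with the point process.

The mixed block of $Q_n$ tends to zero in probability. Indeed, the terms with $|A_nX_i|\ge\delta$ sum to $o_p(1)$, and the others are controlled by the Cauchy–Schwarz inequality and (2.2).

Thus (4.1) holds with $\Sigma=\operatorname{diag}(\Sigma_0,0)$, and (2.3) gives the hypothesis on the $\xi_k$. The process (4.2) is the sum of $W(u)$ and an independent quadratic in the coordinates belonging to $\beta_0$. Apply Theorems 2.2 and 4.1. ∎

## APPENDIX

This section proves the uniform bounds used above. In Propositions A.1–A.3, the vectors $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary and nonrandom, and $t_i=x_i'u$.

The first proposition orders the observations by size for all $u$ at once, up to a factor $d$. It iterates Auerbach's classical choice of a basis of maximal volume. One consequence used below is that the large values of $|t_i|$ are confined to a small fixed set of indices. A closely related fact is the structural theorem of Clarkson, Wang and Woodruff [3, Theorem 2.1].

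**PROPOSITION A.1.** *The indices can be partitioned into blocks $B_1,B_2,\dots$, each of size at most $d$, such that $y_l(u)=\max_{i\in B_l}|x_i'u|$ satisfies*

$$y_j(u)\le d\,y_l(u)\qquad\text{for all }j\ge l\text{ and all }u.$$

*Proof.* Suppose that the vectors not yet assigned span a space of dimension $r\ge1$. Let the next block consist of $r$ of them spanning a parallelepiped of maximal $r$-dimensional volume. By Cramer's rule, every unassigned vector is a linear combination of these with coefficients in $[-1,1]$. When only zero vectors remain, make each one a block. ∎

**PROPOSITION A.2.** *Let $1<p\le2$. Let $h$ be measurable, with $h(z,0)=0$ and $|h(z,t)-h(z,s)|\le v(z)|t-s|$, where $\|v\|_p=(Ev(Z)^p)^{1/p}<\infty$. For a finite index set $I$, put*

$$H(u)=\sum_{i\in I}[h(Z_i,t_i)-Eh(Z_i,t_i)].$$

*(a) For every $r>0$,*

$$E\sup\Big\{|H(u)|:\sum_{i\in I}|t_i|^p\le r^p\Big\}\le4dr\|v\|_p.$$

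*(b) If $h(z,\cdot)$ is constant on $(-\infty,-T]$ and on $[T,\infty)$, and $|I|\le dk$, then*

$$E\sup_{u\in\mathbb R^d}|H(u)|\le C_dT\|v\|_p\,k^{1/p}\sqrt{\log(ek)} .$$

*Proof.* Let $\varepsilon_i$ be independent random signs. By symmetrization, $H(u)$ may be replaced by $\sum\varepsilon_ih(Z_i,t_i)$ at the cost of a factor $2$.

(a) The contraction principle [9, Theorem 4.12] states that, for $1$-Lipschitz functions $\varphi_i$ vanishing at $0$ and a bounded set of vectors $(s_i)$,

$$E\sup\Big|\sum\varepsilon_i\varphi_i(s_i)\Big|\le2E\sup\Big|\sum\varepsilon_is_i\Big|.$$

Applied conditionally on the $Z_i$, it bounds the expectation in (a) by $4E\sup|\sum\varepsilon_iv(Z_i)t_i|$.

The vectors $(t_i)_{i\in I}$ form a subspace of $\ell^p$ of dimension at most $d$. By Auerbach's lemma, it has a basis of unit vectors in which the coefficients of every vector are bounded by its norm. For each basis vector $e$,

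$$E\Big|\sum\varepsilon_iv(Z_i)e_i\Big|\le E\Big(\sum v(Z_i)^2e_i^2\Big)^{1/2}\le E\Big(\sum v(Z_i)^p|e_i|^p\Big)^{1/p}\le\|v\|_p .$$

Summing over the basis proves (a).

(b) With $\dot h$ the derivative in the second argument,

$$h(z,t)=\int_0^T\big[\dot h(z,s)1(t>s)-\dot h(z,-s)1(t<-s)\big]\,ds .$$

By Sauer's lemma, half-spaces cut out at most $(dk+1)^{d+1}$ subsets of the points $x_i$, $i\in I$. For a finite set $\mathcal A$ of vectors, we have the standard bound

$$E\max_{a\in\mathcal A}\Big|\sum\varepsilon_ia_i\Big|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}|a|.$$

Apply this for each fixed $s$, conditionally on the $Z_i$. Then use $E(\sum_Iv(Z_i)^2)^{1/2}\le(dk)^{1/p}\|v\|_p$ and integrate over $s$. ∎

**PROPOSITION A.3.** *Assume (I), (C), and (L$_p$) for some $p\in(1,2]$. Put*

$$\ell(t)=\min\{m(t),g(|t|)\},\qquad N_p(u)=\sum_i\min(1,|t_i|^p).$$

*There is a constant $c>0$ with the following properties. First, $\ell(t)\ge cg(|t|)$ for $|t|\ge1$. Second, for all $\eta,\epsilon>0$ there is a constant $K$ such that, with probability at least $1-\epsilon$,*

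$$\sum_{i=1}^nf(Z_i,t_i)\ge c\sum_{i=1}^n\ell(t_i)-\eta N_p(u)-K\qquad\text{for all }u\in\mathbb R^d. \tag{A.1}$$

*Neither $c$ nor $K$ depends on $n$ or on $x_1,\dots,x_n$.*

*Proof.* **Step 1: a minorant.** There are a number $\kappa\in(0,1]$ and a bounded function $b$ with $Eb(Z)=0$ such that

$$e_T(z)=\sup_{|t|\ge T}\Big(\kappa-\frac{f(z,t)-b(z)}{g(|t|)}\Big)^+$$

satisfies $Ee_T(Z)\to0$ as $T\to\infty$. In case (C1), take $b(z)=E\varrho(Z)-\varrho(z)$ and $\kappa<\liminf\varrho-E\varrho(Z)$. In case (C2), take $b=0$; the doubling property of $g$ bounds $\liminf_{|t|\to\infty}f(z,t)/g(|t|)$ below by a positive constant independent of $z$, and we choose $\kappa$ smaller than that constant. In both cases $e_T(z)\downarrow0$ for each $z$, and $e_1(Z)$ is integrable.

For $|t|\ge T$ we have

$$f(z,t)\ge b(z)+g(|t|)(\kappa-e_T(z)).$$

Taking expectations gives $m(t)\ge\kappa g(|t|)/2$ for large $|t|$. By (I) and continuity, there is $c_0>0$ with $\ell(t)\ge c_0g(|t|)$ for all $|t|\ge1$.

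For $T\ge d$, put $\chi(t)=\min\{1,(T+1-|t|)^+\}$ and

$$h(z,t)=\chi(t)[f(z,t)-m(t)]+(1-\chi(t))b(z).$$

Then $Eh(Z,t)=0$. Moreover, $h$ satisfies the hypotheses of both parts of Proposition A.2, with $T+1$ in place of $T$ and $v=C_T(1+w_{T+1})$. Writing $f=\chi f+(1-\chi)f$, we obtain

$$f(z,t)\ge h(z,t)+\kappa\ell(t)-e_T(z)\,\bar g(|t|),\qquad\text{where }\bar g(t)=g(t)1(t>T). \tag{A.2}$$

**Step 2: the last term of (A.2).** Take the blocks of Proposition A.1, and let $E_l=\sum_{i\in B_l}e_T(Z_i)$. Add independent copies of $e_T(Z)$ so that every $E_l$ has exactly $d$ terms. The $E_l$ are then iid, and Doob's inequality for their running means gives

$$P\Big(\sum_{l\le j}E_l>\lambda j\text{ for some }j\Big)\le d\,Ee_T(Z)/\lambda .$$

Let $C_1=\sup_tg(dt)/g(t)$ and $\lambda=\kappa c_0/(2C_1)$. Fix $T\ge d$ so large that this probability is at most $\epsilon/2$.

For every $u$, the sequence $y_l^*=\max_{j\ge l}y_j(u)$ is nonincreasing and at most $d\,y_l(u)$. Outside the exceptional event, summation by parts therefore yields, for all $u$ simultaneously,

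$$\sum_ie_T(Z_i)\bar g(|t_i|)\le\sum_lE_l\,\bar g(y_l^*)\le\lambda\sum_l\bar g(d\,y_l)\le\lambda C_1\sum_{i:|t_i|>1}g(|t_i|)\le\frac\kappa2\sum_i\ell(t_i). \tag{A.3}$$

The third inequality uses that $d\,y_l>T$ forces $y_l>1$.

**Step 3: the first term of (A.2).** For an integer $k\geq1$, put

$$M_k=\sup\Big\{\Big|\sum_ih(Z_i,t_i)\Big|:N_p(u)<k\Big\}.$$

Let $I_k$ be the union of the first $k$ blocks, or of all blocks if there are fewer. If $N_p(u)<k$, then fewer than $k$ indices have $|t_i|\ge1$. So either $I_k$ contains every index, or $y_l(u)<1$ for some $l\le k$. In both cases $|t_i|\le d$ for all $i\notin I_k$, and hence

$$\sum_{i\notin I_k}|t_i|^p\le d^pk .$$

Apply Proposition A.2(b) on $I_k$ and Proposition A.2(a) on its complement. This gives

$$EM_k\le Ck^{1/p}\sqrt{\log(ek)},$$

with $C$ independent of the design. Since $p>1$, Markov's inequality provides a $j_0$, also independent of the design, such that

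$$P\big(M_{2^j}>\eta2^{j-1}\text{ for some }j\ge j_0\big)\le\epsilon/2 .$$

Given $u$, take the least $j\ge j_0$ with $N_p(u)<2^j$. Outside the exceptional event,

$$\Big|\sum_ih(Z_i,t_i)\Big|\le\eta N_p(u)+\eta2^{j_0}.$$

Combining this with (A.2) and (A.3) proves (A.1), with $c=\min(c_0,\kappa/2)$. ∎

**PROPOSITION A.4.** *Let the regressors be iid and satisfy (2.1). Let $p>\alpha^*$ and $\epsilon>0$, and define $N_p$ and $N^*$ as in the proof of Theorem 2.3.*

*(a) There is a $K_1$ such that, for large $n$, with probability at least $1-\epsilon$ we have $N_p(u)\le K_1(1+N^*(u))$ for all $u$.*

*(b) For each $K_2$ there is an $M$ such that, for large $n$, with probability at least $1-\epsilon$ we have $N^*(u)\ge K_2$ for all $|u|\ge M$.*

*Proof.* The measure $\mu$ is not carried by a hyperplane, and the unit sphere is compact. So there are open balls $O_1,\dots,O_r$ of positive $\mu$-measure, bounded away from $0$, and a number $R\ge1$ with the following property: if $|e|\ge R$, then $|e'x|\ge1$ throughout at least one $O_l$.

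By (2.1) and (2.2), there are positive constants $c,C,C_0$ and a power of two $s_0$ such that, for integers $s\ge s_0$,

$$sP(A_sX_1\in O_l)\ge c,\qquad sE\min(1,|A_sX_1|^p)\le C,\qquad a_{2s,j}\le C_0a_{sj}.$$

Let $L\ge1$, and let $s_1$ be the largest power of two not exceeding $n/L$. For each power of two $s\in[s_0,s_1]$, consider the inequalities

$$\min_l\#\{i\le n:A_sX_i\in O_l\}\ge\frac{cn}{2s},\qquad\sum_{i\le n}\min(1,|A_sX_i|^p)\le\frac{2Cn}{s}.$$

By Chebyshev's inequality, they fail with probability at most $C's/n$. They therefore hold for all such $s$ outside an event of probability $2C'/L$, which is less than $\epsilon$ for large $L$.

Given $u$, put $u_s=A_s^{-1}A_nu$, so that $x_{ni}'u=(A_sX_i)'u_s$. There are two cases.

- If $|u_{s_1}|<R$, then $N_p(u)\le2CR^pn/s_1\le4CR^pL$.
- Otherwise, let $s$ be the least power of two in $[s_0,s_1]$ with $|u_s|\ge R$. Then $N^*(u)\ge cn/(2s)$. If $s=s_0$, we use $N_p(u)\le n$. If $s>s_0$, then $|u_s|\le C_0R$, and so $N_p(u)\le2C(C_0R)^pn/s$.

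This proves (a). For (b), take $L$ so large that also $cL/2\ge K_2$. Since $n<2Ls_1$, we have $|u|\le C_L|u_{s_1}|$ for a constant $C_L$. Thus $|u|\ge C_LR$ places us in the second case, where $N^*(u)\ge cL/2$. ∎
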